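# Lower Bounds on the Support of Odd-Cycle Cutting Planes in Semidefinite Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adding edges of weight zero never improves the linear odd-cycle relaxation of max-cut. It may improve the semidefinite one, and Helmberg's cutting plane code exploits this by enlarging the support. We determine limits of this technique when the edge weights may have either sign and the aim is to attain exactly the bound given by all triangle inequalities. The original support suffices for all weights if and only if the graph is glued from complete graphs and graphs without $K_5$ minor along cliques of at most two nodes. In a 5-connected nonplanar graph, such as a three dimensional toroidal grid, not a single pair of nodes can be spared. For each nonedge there are integer weights of absolute value at most 12 for which the full relaxation is exact, while every support omitting this pair leaves an additive gap above $1/128$. Finally, on three dimensional toroidal grids with $n$ nodes there are polynomially bounded integer weights for which $\Omega(n^2)$ edges are needed, even if the support is chosen for these weights.

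**MSC 2020:** 90C22; 90C27, 05C83, 15A83

**Keywords:** cutting planes, graph minors, matrix completion, max-cut, odd-cycle inequalities, semidefinite programming

## 1 Introduction

Barahona [1] proved that the odd-cycle inequalities of a graph describe the projection of the polytope given by the triangle inequalities of the complete graph. A linear cutting plane code for max-cut that separates these inequalities therefore loses nothing by ignoring the nonedges of its input. How many of the nonedges may a semidefinite code ignore?

The question arises from Helmberg's cutting plane algorithm for large scale semidefinite relaxations [9]. His code stores the primal matrix only on a sparse support and separates odd-cycle inequalities on this support. He notes that edges of weight zero can improve the bound in this setting and proposes a heuristic that adds two of them per node in each call. It helped considerably on several bisection instances, but not on his max-cut instances on three dimensional toroidal grids. The best that any such heuristic can reach is the *full bound*, obtained from the semidefinite constraint and all triangle inequalities.

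Each of the two kinds of constraints is well understood on its own. The odd-cycle inequalities describe the cut polytope exactly for the graphs without $K_5$ minor [17, 2]. A partial matrix on a chordal graph has a positive semidefinite completion if its fully specified principal submatrices are positive semidefinite [7]. Conditions on cliques and cycles suffice exactly for clique sums of chordal and series-parallel graphs [4, 10], see also [5]. Günlük, Jünger, Linderoth, Lodi, and Luedtke [8] recover the semidefinite bound by linear cuts on the original support. For the combination it is known that triangle inequalities can help a great deal on sparse graphs [3]. We know of no published result that says which pairs, or how many, are needed to attain the full bound.

We give three answers for max-cut with weights of either sign. First, we characterize the graphs for which enlarging the support never helps. They are glued from complete graphs and graphs without $K_5$ minor along cliques of at most two nodes, and they are described by six forbidden induced minors.

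Second, among 5-connected graphs only the two extreme cases occur. A planar graph needs no additional pair. For a nonplanar graph, the only support that attains the full bound for all weights is the complete graph, and small integer weights suffice to show this. The main ingredient is a theorem on $K_5$ minors in which two prescribed nodes are branch sets by themselves.

Third, adapting the support to the weights does not remove the difficulty. On three dimensional toroidal grids, one fixed weight vector may require a constant fraction of all pairs. The constant is small, and here the gap we prove is only inverse polynomial.

In all our examples the full bound equals the value of a maximum cut, so the missing pairs decide whether optimality can be proved. The statements concern optimal values of relaxations and hold for every solution method and every rule for selecting the support. They do not exclude good approximations by sparse supports.

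In §2 we show how to obtain weights from point configurations and minors. The characterization follows in §3, the result on 5-connected graphs in §4, and the quadratic lower bound in §5.

Graphs are finite and simple. A nonempty node set is *connected* if it induces a connected subgraph, and two disjoint sets are *adjacent* if an edge joins them. We identify paths with their node sets when convenient. For a path $P$, the set of inner nodes is $P^\circ$ and the subpath from $s$ to $t$ is $sPt$. A *model* of a graph $J$ in $G$ is a family of disjoint connected *branch sets* $B_i$, $i\in V(J)$, with $B_i$ adjacent to $B_j$ for all $ij\in E(J)$. If no other branch sets are adjacent, $J$ is an *induced minor* of $G$. The *toroidal grid* of side $L\ge3$ is the Cartesian product of three cycles of length $L$.

## 2 Odd-cycle relaxations and point configurations

Let $G=(V,E)$ have $n$ nodes and weights $w\in\mathbb R^E$. We write $\operatorname{mc}(w)$ for the maximum weight of a cut, the empty cut included. For $X$ in the elliptope $\mathcal E_n=\{X\succeq0: x_{ii}=1 \text{ for } i\in V\}$ put $d_{ij}=(1-x_{ij})/2$. In these variables the odd-cycle inequalities read

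$$\sum_{ij\in F}d_{ij}-\sum_{ij\in C\setminus F}d_{ij}\le |F|-1\qquad\text{for } C \text{ a cycle},\ F\subseteq C,\ |F|\text{ odd}.\tag{1}$$

A *support* is a graph $H$ on $V$ that contains $G$. It yields the bound

$$z_H(w)=\max\Big\{\sum_{ij\in E}w_{ij}d_{ij}: X\in\mathcal E_n,\ \text{(1) holds for all cycles of }H\Big\}.$$

The full bound $z^*(w)$ belongs to the complete graph, for which (1) follows from its instances on triangles [2]. Thus $\operatorname{mc}(w)\le z^*(w)\le z_H(w)\le z_G(w)$.

A *configuration* $p$ for a graph $J$ assigns a point $p_i$ of some Euclidean space to each node $i$. We put $\delta_{ij}=\|p_i-p_j\|^2$. A triple of nodes is *obtuse* if $\delta$ violates a triangle inequality on it, that is, if $\langle p_i-p_j,p_k-p_j\rangle<0$ for some ordering $i,j,k$ of the triple. The configuration is *nonobtuse* if it has no obtuse triple.

We call $p$ *metric on $J$* if, for each edge $ij$, every walk from $i$ to $j$ in $J$ has $\delta$-length at least $\delta_{ij}$. By splitting cycles at chords, it suffices to check this on chordless cycles. In particular, if all obtuse triples contain both $i$ and $j$, then $p$ is metric on the complete graph minus $ij$, and hence on every graph without this edge.

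A *valid form on $J$* is a function $\Phi(p)=\sum_{ij\in E(J)}u_{ij}\delta_{ij}$ that is nonpositive on all nonobtuse configurations. We will write such forms by means of the identity

$$\Big\langle\sum_i\alpha_ip_i,\sum_j\beta_jp_j\Big\rangle=-\frac12\sum_{i,j}\alpha_i\beta_j\delta_{ij}\qquad\text{for }\sum_i\alpha_i=\sum_j\beta_j=0.\tag{2}$$

If $\alpha$ and $\beta$ are supported on a common clique of $J$, then only edges of $J$ appear on the right.

Given a valid form on $J$ and a model $(B_i)$ of $J$ in $G$, define the *lifted weights* $w\in\mathbb R^E$ as follows. For each $ij\in E(J)$, one edge $e_{ij}$ between $B_i$ and $B_j$ gets weight $u_{ij}$. The edges of a spanning tree of $B_i$ get weight $-\mu_i$, where $\mu_i=\sum_j|u_{ij}|$. All other edges get weight zero. For a support $H$, let $\bar H$ be the graph on $V(J)$ in which $ij$ is an edge whenever $B_i$ and $B_j$ are adjacent in $H$.

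**Lemma 2.1** *The lifted weights satisfy $z^*(w)=\operatorname{mc}(w)=0$. If a configuration $p$ is metric on $\bar H$, then*

$$z_H(w)\ge\frac12\sum_{ij\in E(J)}u_{ij}\big(1-q^{\delta_{ij}}\big)\qquad\text{for all } q\in(0,1).\tag{3}$$

*If in addition $\Phi(p)>0$, then $z_H(w)\ge\Phi(p)^2/(4\sigma)>0$, where $\sigma=\sum_{ij\in E(J)}|u_{ij}|\delta_{ij}^2$.*

**Proof.** Let $X$ be feasible for the full relaxation, with Gram vectors $v_i$. The points $v_i/2$ form a nonobtuse configuration with squared distances $d$. Pick a node $\rho_i\in B_i$ and let $\ell_i$ be the total $d$-length of the tree in $B_i$. The triangle inequalities give $|d_{e_{ij}}-d_{\rho_i\rho_j}|\le\ell_i+\ell_j$. Therefore

$$\sum_{e\in E}w_ed_e=\sum_{ij\in E(J)}u_{ij}d_{e_{ij}}-\sum_i\mu_i\ell_i\le\sum_{ij\in E(J)}u_{ij}d_{\rho_i\rho_j}\le0 .$$

Since $\operatorname{mc}(w)\ge0$, the first claim follows.

For (3), put $x_{st}=q^{\delta_{ij}}$ for $s\in B_i$ and $t\in B_j$. For nodes outside the branch sets, use the rows and columns of the identity matrix. The Gaussian kernel is positive semidefinite [16], so $X\in\mathcal E_n$. As $0\le d\le\frac12$, inequality (1) holds whenever $|F|\ge3$.

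Let $|F|=1$. If $C$ visits a node outside the branch sets, then $C\setminus F$ contains an edge with $d=\frac12$, and (1) holds. Otherwise (1) follows because $p$ is metric on $\bar H$ and $\delta\mapsto1-q^\delta$ is increasing and subadditive. So $X$ is feasible, and its objective value is the right hand side of (3).

With $q=e^{-t}$ this value is at least $\frac12\big(t\Phi(p)-\frac12t^2\sigma\big)$. The choice $t=\Phi(p)/\sigma$ gives the last claim. ■

Our basic example is the graph $J_0$ obtained from the complete graph on $\{a,b,1,2,3\}$ by subdividing the edge $ab$ with a new node $c$. With orthonormal vectors $e_1,e_2,e_3$, let $p^0$ be the configuration

$$p_b=0,\quad p_1=e_1,\quad p_2=e_2,\quad p_3=e_1+e_2,\quad p_a=e_3,\quad p_c=-e_3 .$$

**Lemma 2.2** *The only obtuse triple of $p^0$ is $\{a,b,c\}$. For every model of $J_0$ in $G$ there are integer weights $w$ with $\|w\|_\infty\le12$ and $z^*(w)=\operatorname{mc}(w)=0$ such that $z_H(w)>1/128$ for every support $H$ in which $B_a$ and $B_b$ are not adjacent.*

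**Proof.** A triple that does not contain both $a$ and $c$ consists of vertices of a unit cube, where $\delta$ is the Hamming distance. The triples $\{a,c,i\}$ with $i\in\{1,2,3\}$ have squared side lengths $4,2,2$ or $4,3,3$. Those of $\{a,b,c\}$ are $4,1,1$. This proves the first claim.

Consider

$$\Phi(p)=-\|p_a+p_b-2p_1-2p_2+2p_3\|^2+(\delta_{ac}-\delta_{ab}-\delta_{bc}).$$

By (2), the term $\delta_{ab}$ cancels, so $\Phi$ is a valid form on $J_0$. Its coefficients and the squared distances of $p^0$ are

| edge | $ac$ | $a3$ | $a1,a2$ | $b3$ | $12$ | $bc$ | $b1,b2$ | $13,23$ |
|---|---|---|---|---|---|---|---|---|
| $u$ | $1$ | $2$ | $-2$ | $2$ | $4$ | $-1$ | $-2$ | $-4$ |
| $\delta$ | $4$ | $3$ | $2$ | $2$ | $2$ | $1$ | $1$ | $1$ |

All $\mu_i$ are at most 12. Since $ab\notin E(\bar H)$, the configuration $p^0$ is metric on $\bar H$ and Lemma 2.1 applies. The right hand side of (3) equals $\frac12(1-q)(q^3+3q^2+5q-8)$, which exceeds $1/128$ for $q=19/20$. ■

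## 3 Sufficiency of the original support

Call $G$ *extendable* if every $X\in\mathcal E_n$ that satisfies (1) on the cycles of $G$ agrees on $E$ with a feasible matrix of the full relaxation. Complete graphs are extendable. So are graphs without $K_5$ minor, because for them $X$ agrees on $E$ with a convex combination of cut matrices [17, 2].

We say that $G$ is *glued* from two induced subgraphs $G_1$ and $G_2$ along a clique $S$ if $G=G_1\cup G_2$ and $V(G_1)\cap V(G_2)=S$. No edges are deleted, and $S$ may be empty.

**Lemma 3.1** *Gluing two extendable graphs along a clique of at most two nodes yields an extendable graph.*

**Proof.** Extend the two principal submatrices of $X$ separately. The extensions agree on $S$ because $S$ is a clique. Represent them by unit vectors $v_i$, using the same vectors for $S$, and let $\mathcal L$ be the span of these common vectors. We may arrange that the components in $\mathcal L^\perp$ of the vectors for $G_1$ are orthogonal to those for $G_2$. The joint Gram matrix lies in $\mathcal E_n$ and agrees with $X$ on $E$.

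By symmetry, it remains to check the triangle inequalities for $i,j\in V(G_1)$ and $k\in V(G_2)\setminus S$. They depend on $v_k$ only through its projection $\bar v_k$ onto $\mathcal L$, and they are affine in $\bar v_k$. They hold if $\bar v_k$ is replaced by $0$ or by $\pm v_s$ with $s\in S$. Hence it suffices to show that $\bar v_k$ lies in the convex hull of these vectors.

For $|S|\le1$ this is clear. For $S=\{s,t\}$, the triangle inequalities on $\{s,t,k\}$ state that

$$|\langle v_k,v_s\pm v_t\rangle|\le1\pm x_{st}=\tfrac12\|v_s\pm v_t\|^2 .$$

The vectors $v_s+v_t$ and $v_s-v_t$ are orthogonal, so $\bar v_k=\alpha(v_s+v_t)+\beta(v_s-v_t)$ with $|\alpha|,|\beta|\le\frac12$. These points form the rectangle with corners $\pm v_s,\pm v_t$. ■

Let $O_{s,t}$ be $K_6$ minus the edges of two node-disjoint stars with $s$ and $t$ edges. The *obstructions* are the six graphs

$$O_{1,0},\quad O_{2,0},\quad O_{1,1},\quad O_{2,1},\quad O_{3,1},\quad O_{2,2}.$$

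**Lemma 3.2** *If $G$ has an obstruction as an induced minor, then $z_G(w)>z^*(w)=\operatorname{mc}(w)$ for some $w$.*

**Proof.** The graphs $O_{3,1},O_{2,1},O_{1,1},O_{1,0}$ arise from $J_0$ by adding zero, one, two, or three of the edges $c1,c2,c3$. For them Lemma 2.2 applies with $H=G$. For each of the other two, by Lemma 2.1, it suffices to give a valid form and a metric configuration at which the form is positive.

Write $O_{2,0}$ as the complete graph on $V(J_0)$ minus $ab$ and $bc$. Then $p^0$ is metric on it. For an arbitrary configuration put

$$m=p_1+p_2-p_3,\qquad r=p_b-m,\qquad y=p_a+p_c-2m.$$

If $p$ is nonobtuse, then

$$0\le\langle p_a-p_b,p_c-p_b\rangle=\langle p_a-m,p_c-m\rangle-\langle r,y\rangle+\|r\|^2 .$$

Together with $-2\langle r,y\rangle\le\|r\|^2+\|y\|^2$ this gives

$$\Phi(p):=-2\langle p_a-m,p_c-m\rangle-\|y\|^2-3\|r\|^2\le0 .$$

Each term is supported on one of the cliques $\{a,c,1,2,3\}$ and $\{b,1,2,3\}$. So $\Phi$ is a valid form, and $\Phi(p^0)=2$.

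Write $O_{2,2}$ as the complete graph on $\{1,2,3,4\}$ together with the edges $a1,a2,b3,b4,ab$. Put

$$x=\tfrac12(p_1+p_2)-p_a,\qquad y=\tfrac12(p_3+p_4-p_1-p_2),\qquad z=p_b-\tfrac12(p_3+p_4).$$

For nonobtuse $p$, adding the inequalities $\langle p_a-p_i,p_b-p_i\rangle\ge0$ for $i=1,2$ gives $2\langle x,y+z\rangle\le\frac12\delta_{12}$. Since $\delta_{ab}=\|x+y+z\|^2$,

$$\Phi(p)=\delta_{ab}-\|x\|^2-2\|y\|^2-2\|z\|^2-\tfrac12\delta_{12}$$

is a valid form. Now take $p_{1},p_2=(0,\pm2,0)$, $p_{3},p_4=(1,0,\pm2)$, $p_a=(-2,0,0)$, and $p_b=(3,0,0)$. The chordless cycles have $\delta$-lengths $(16,9,9)$, $(16,8,8)$, and $(25,8,9,8)$, so $p$ is metric on $O_{2,2}$. Finally, $\Phi(p)=25-4-2-8-8=3$. ■

**Lemma 3.3** *If no obstruction is an induced minor of $G$, then $G$ is complete, or has no $K_5$ minor, or is glued from two proper induced subgraphs along a clique of at most two nodes.*

**Proof.** Suppose $G$ has a model of $K_5$, and choose one with as few nodes as possible. If some branch set has more than one node, split it into two adjacent connected parts. Each of the other four branch sets is adjacent to one of the parts. By minimality, neither part is adjacent to all four. This yields an induced minor $O_{s,t}$ with $s\ge t\ge1$ and $s+t\le4$, which is an obstruction. Hence $G$ has a maximal clique $Q$ with $|Q|\ge5$.

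If $Q\ne V$, let $D$ be a component of $G-Q$. Suppose $D$ has at least three neighbors in $Q$, and let $D'$ be a minimal connected subset of $D$ with this property. If $D'$ is a single node, it has a nonneighbor in $Q$ by the maximality of $Q$. Otherwise $D'$ splits into two connected parts with at most two neighbors in $Q$ each, so again it has a nonneighbor in $Q$. Choose five nodes of $Q$, among them three neighbors and one nonneighbor of $D'$. Together with $D'$ they yield $O_{1,0}$ or $O_{2,0}$, a contradiction.

So the neighborhood $S$ of $D$ is a clique of at most two nodes, and $G$ is glued from $G-D$ and $G[D\cup S]$. ■

The three lemmas combine to the characterization.

**Theorem 3.4** *For a graph $G=(V,E)$ the following are equivalent.*

*(i) $z_G(w)=z^*(w)$ for all $w\in\mathbb R^E$.*

*(ii) $z_G(w)=\operatorname{mc}(w)$ for all $w\in\mathbb R^E$ with $z^*(w)=\operatorname{mc}(w)$.*

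*(iii) None of the six obstructions is an induced minor of $G$.*

*(iv) $G$ arises from complete graphs and graphs without $K_5$ minor by repeated gluing along cliques of at most two nodes.*

**Proof.** Clearly (i) implies (ii), and (ii) implies (iii) by Lemma 3.2. Property (iii) is inherited by induced subgraphs, so Lemma 3.3 and induction give (iv). A graph as in (iv) is extendable by Lemma 3.1, which implies (i). ■

**Remark 3.5** *The obstructions $O_{1,0}$ and $O_{2,0}$ are chordal. On a chordal graph, conditions on the cliques guarantee a semidefinite completion [7], and they also guarantee a completion satisfying the triangle inequalities [1, 2]. Already on $K_6$ minus an edge, there need not be one completion with both properties.*

## 4 Necessity of the complete support

To single out one pair $ab$ by Lemma 2.2, we need a model of $J_0$ with $B_a=\{a\}$ and $B_b=\{b\}$. Models of $K_5$ with one prescribed singleton correspond to rooted $K_4$ minors, which are characterized in [6]. Our argument for two singletons combines several known techniques: Tutte's rerouting of paths and the auxiliary graph of a path system, both as used in [11], and the shortening of tripods from [14, 15].

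We rely on three standard results. A *$U$–$W$ path* meets $U$ exactly in its first node and $W$ exactly in its last node; it may be a single node. A *cross* on a cycle $C$ consists of two disjoint paths that meet $C$ exactly in their ends, such that the four ends alternate around $C$.

**(R)** (Wood and Linusson, see [6, Lemma 1].) For three distinct nodes of a graph, either there are three disjoint, pairwise adjacent, connected sets containing one of them each, or there is a node after whose deletion each component contains at most one of them.

**(M)** (Menger's theorem in its augmenting path form, cf. [13].) In a 3-connected graph let $|U|,|W|\ge3$, and let two disjoint $U$–$W$ paths be given. Then there are three disjoint $U$–$W$ paths whose first nodes include the two given first nodes and whose last nodes include the two given last nodes.

**(C)** (Two paths theorem, see [12, Theorem 1.3].) Let $C$ be a cycle of a graph in which every nonempty node set disjoint from $C$ has at least four neighbors. If there is no cross on $C$, then the graph can be drawn in a disc bounded by $C$.

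Let $G$ be 5-connected, and let $a,b$ be nonadjacent nodes with neighborhoods $A,B$. The graph $G'=G-a-b$ is 3-connected.

**Definition 4.1** *A* channel *is a connected node set of $G'$ that meets both $A$ and $B$. A* frame *consists of four disjoint channels, three of which are pairwise adjacent.*

A frame, together with $\{a\}$ and $\{b\}$, is a model of $J_0$ of the required kind. **In Lemmas 4.2–4.5 we assume that there is no frame.** From this we will deduce that $G$ is planar.

**Lemma 4.2** *Given four disjoint channels, no connected set of $G'$ that is disjoint from them is adjacent to three of them.*

**Proof.** Let $T_1,\dots,T_4$ be the channels and suppose that $D$ is such a set, adjacent to $T_1,T_2,T_3$. Enlarge $D$ to a component of $G'-\bigcup T_i$, and add each other component to a channel adjacent to it. Contract each $T_i$ to a node $t_i$ and call the resulting graph $G''$. Its node set is $D\cup\{t_1,\dots,t_4\}$.

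As there is no frame, (R) yields a node $v$ such that no component of $G''-t_4-v$ contains two of $t_1,t_2,t_3$. Since $D$ is connected and adjacent to all three, $v\in D$.

Suppose $D$ is adjacent to $T_4$. In the same way we get $v'\in D$ such that no component of $G''-t_3-v'$ contains two of $t_1,t_2,t_4$. The graph $G''-v-v'$ is connected because $G'$ is 3-connected. A shortest path in it from $t_1$ to $\{t_2,t_3,t_4\}$ contradicts the choice of $v$ or that of $v'$.

Suppose $D$ is not adjacent to $T_4$. A path from $t_1$ to $t_2$ in the connected graph $G''-v$ must pass through $t_4$. So $T_4$ is adjacent to two other channels $T_i$ and $T_j$. Then $T_i\cup D$, $T_j$, $T_4$ and the remaining channel form a frame, a contradiction. ■

A *twist* is a subgraph of $G'$ that consists of a cycle, with four distinct nodes $c_1,c_2,c_3,c_4$ in this order, and four disjoint paths $L_1,\dots,L_4$. The path $L_i$ starts in $c_i$, has no other node on the cycle, and may be a single node. The paths $L_1,L_3$ end in $A$, and $L_2,L_4$ end in $B$.

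**Lemma 4.3** *No twist is disjoint from three disjoint channels.*

**Proof.** Suppose a twist with node set $K$ avoids the disjoint channels $T_1,T_2,T_3$. Enlarge these, keeping them disjoint from each other and from $K$, until the set $M$ of neighbors of $T=T_1\cup T_2\cup T_3$ in $G'$ lies in $K$. Since $|K|\ge4$ and $G'$ is 3-connected, $|M|\ge3$.

Call a pair $(S,S')$ of disjoint adjacent channels a *split* if $S\cup S'$ avoids $T$ and contains $M$. No $T_i$ is adjacent to both sides of a split, since this would give a frame. By Lemma 4.2, applied to $S',T_1,T_2,T_3$, the set $S$ is adjacent to at most one $T_i$, and likewise for $S'$. Thus two nodes of $M$ lie on the same side if and only if they have neighbors in a common $T_i$. Consequently,

$$\text{whether two nodes of $M$ lie on the same side does not depend on the split.}\tag{4}$$

Deleting $L_2\cup L_4$ from the twist leaves two components $U_1\supseteq L_1$ and $U_3\supseteq L_3$. Each meets $A$ and is adjacent to $c_2$ and $c_4$. We obtain the two splits

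$$(U_1\cup L_2,\ U_3\cup L_4)\qquad\text{and}\qquad(U_1\cup L_4,\ U_3\cup L_2).\tag{5}$$

Suppose some $m\in M$ lies on the cycle strictly between two consecutive $c_i$, by symmetry between $c_1$ and $c_2$. In the second split, move the nodes strictly between $m$ and $c_2$ to the side of $L_2$. Then $m$ can be placed on either side, contrary to (4). So $M\subseteq L_1\cup\dots\cup L_4$. By (4) and (5), $M$ cannot meet both $L_1\cup L_3$ and $L_2\cup L_4$. Exchanging $a$ and $b$ if necessary, we may assume $M\subseteq L_2\cup L_4$.

Let $x$ be the first node of $M$ on $L_2$, or the last node of $L_2$ if there is none. Let $L_2^+$ be the part of $L_2$ from $x$ on. Define $y$ and $L_4^+$ in the same way on $L_4$. Put

$$U=U_1\cup U_3\cup\{c_2,c_4\},\qquad W=L_2^+\cup L_4^+\supseteq M.$$

Apply (M) in $G'$ to the paths $c_2L_2x$ and $c_4L_4y$. We get three disjoint $U$–$W$ paths $R_x,R_y,R_z$ ending in $x,y,z$, two of which start in $c_2$ and $c_4$. They avoid $T$, because $T$ can be entered only from $M\subseteq W$. By symmetry let $z\in L_2^+$. Then $x$ is not the last node of $L_2$, so $x\in M$.

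Each of $c_2,c_4$ can be added to either of $U_1,U_3$. Hence we can partition $U$ into two connected sets $U',U''$, both meeting $A$, so that $R_z$ starts in $U'$ while $R_x$ and $R_y$ start in $U''$. Now

$$\big(U'\cup R_z\cup(L_2^+\setminus\{x\}),\ \ U''\cup R_x\cup R_y\cup L_4^+\big)$$

is a split. Compared with the first split in (5), $x$ is the only node of $M$ that has changed sides. This contradicts (4). ■

Let $k\ge5$ be the maximum number of disjoint channels. It equals the maximum number of internally disjoint paths from $a$ to $b$.

**Lemma 4.4** *There are internally disjoint induced paths $P_1,\dots,P_k$ from $a$ to $b$ such that every component of $G-\bigcup P_i$ is adjacent to exactly two of the interiors $P_i^\circ$.*

**Proof.** By Lemma 4.2, a component is adjacent to at most two interiors. Call it *stable* if it is adjacent to two. Choose the paths so that the union of the stable components is as large as possible and, subject to this, their total length is minimal.

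Suppose we replace a subpath $sP_it$ with nonempty interior $I$ by an edge $st$ or by a path through an unstable component. Then $\{s,t\}\ne\{a,b\}$, because $ab\notin E$ and $k$ is maximal. So $I$ is adjacent to the new interior of $P_i$. Stable components not adjacent to $I$ remain stable components. If $I$ is adjacent to a stable component or to another interior, then the new component containing $I$ is stable, and it contains all old stable components adjacent to $I$. Thus the union of the stable components does not shrink, and in the latter case it grows. In particular, the chosen paths are induced.

Suppose there is an unstable component. It has at least five neighbors, all on one path $P_i$. Call the minimal subpath containing them its *span*. Let $I_0$ be a maximal subpath of $P_i$ each of whose nodes is an inner node of the span of some unstable component. Let $s,t$ be the two neighbors of $I_0$ on $P_i$. By maximality, every unstable component adjacent to $I_0$ has its span in $sP_it$.

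Since $P_i$ is induced and $G-s-t$ is connected, some $v\in I_0$ is adjacent to a stable component or to another interior. Take a span with $v$ as an inner node and replace it by a path through its component. This enlarges the union of the stable components, a contradiction. ■

For two of these paths $P,Q$, let $G_{PQ}$ be the subgraph induced by $P\cup Q$ and the components adjacent to both $P^\circ$ and $Q^\circ$.

**Lemma 4.5** *There is no cross on the cycle $P\cup Q$ in $G_{PQ}$.*

**Proof.** Let $T$ be the union of the interiors of the other $k-2\ge3$ paths. By Lemma 4.3, no twist avoids $T$.

A *bypass* consists of a path $R_1$ from a node $m_1$ to $a$, a path $R_2$ from a node $m_2$ to $b$, and two connected sets $U_1,U_2$, each adjacent to both $m_1$ and $m_2$. These four sets must be disjoint from each other and from $T\cup Q^\circ$. We have $m_1\ne a$ or $m_2\ne b$, since otherwise $U_1,U_2,Q^\circ$ and the interiors in $T$ would be $k+1$ disjoint channels. We claim that

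$$\text{no bypass has $U_1$ adjacent to $z_1$ and $U_2$ adjacent to $z_2$ for distinct } z_1,z_2\in Q^\circ.\tag{6}$$

By symmetry assume that $m_2\ne b$ and that $z_1$ precedes $z_2$ on $Q$. Form a cycle that runs along $Q$ from $z_1$ to $z_2$, through $U_2$ to $m_2$, and through $U_1$ back to $z_1$. Take a shortest path within $U_2\cup R_1$ from this cycle to $a$; it starts at some $h\in U_2$. The nodes $z_1,z_2,h,m_2$ occur on the cycle in this order. They are joined to $a,b,a,b$ by $z_1Qa$, by $z_2Qb$, by the path just chosen, and by $R_2$. Deleting $a$ and $b$ leaves a twist that avoids $T$. This proves (6).

A *tripod* is a bypass together with a path $R_3$ from a node $m_3$, adjacent to both $U_1$ and $U_2$, to $Q^\circ$. Here $R_3$ avoids $T$ and the bypass and meets $Q^\circ$ only in its last node. We claim that there is no tripod.

Otherwise choose one with $|R_1|+|R_2|+|R_3|$ minimal. In the connected graph $G-\{m_1,m_2,m_3\}$, take a shortest path from $U_1\cup U_2$ to a node $z$ of $T\cup Q^\circ\cup R_1\cup R_2\cup R_3$. By symmetry it starts in $U_1$. Add its inner nodes to $U_1$, so that $U_1$ is adjacent to $z$. There are three cases.

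- If $z\in R_j$, move the nodes of $R_j$ that precede $z$ into $U_2$ and make $z$ the new $m_j$. This contradicts minimality.
- If $z\in Q^\circ\setminus R_3$, add $R_3\setminus Q^\circ$ to $U_2$. This contradicts (6).
- If $z\in T$, then $U_1$ is adjacent to an interior in $T$, to the channel $Q^\circ\cup R_3$, and to the channel $(R_1\cup U_2\cup R_2)\setminus\{a,b\}$. The last adjacency holds because $m_1\ne a$ or $m_2\ne b$. With a second interior from $T$, this contradicts Lemma 4.2.

Now suppose that $Z_1,Z_2$ is a cross. Assume first that both paths join $P^\circ$ to $Q^\circ$. Let their ends be $s_1$ before $s_2$ on $P$ and $t_1$ before $t_2$ on $Q$. Then the paths join $s_1$ to $t_2$ and $s_2$ to $t_1$. So $P^\circ\cup Q^\circ\cup Z_1\cup Z_2$ is a twist with $(c_1,\dots,c_4)=(s_1,s_2,t_1,t_2)$, which is impossible.

We may therefore assume that $Z_1$ has both ends $s,t$ on $P$, with $s$ before $t$, and that $Z_2$ has one end in $(sPt)^\circ$. Since $P$ is induced, $Z_1^\circ\ne\emptyset$.

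We may also assume that the other end of $Z_2$ lies in $Q^\circ$. Indeed, otherwise all four ends lie on $P$, and each of the two paths has exactly one end strictly between the ends of the other. The sets $Z_1^\circ$ and $Z_2^\circ$ lie in components adjacent to $Q^\circ$, so there is a shortest path from $Z_1^\circ\cup Z_2^\circ$ to $Q^\circ$ in $G_{PQ}-P$. By symmetry it starts on $Z_2$, and we use it to redirect $Z_2$ to $Q^\circ$, keeping the end in $(sPt)^\circ$.

The paths $sPa$ and $tPb$ and the sets $U_1=Z_1^\circ$ and $U_2=(sPt)^\circ$ form a bypass. Take a shortest path in $G_{PQ}-P$ from $U_1$ to $Z_2^\circ\cup Q^\circ$, call its last node $z$, and add its inner nodes to $U_1$. If $z\notin Z_2$, then adding $Z_2^\circ$ to $U_2$ contradicts (6). If $z\in Z_2$, add to $U_2$ the nodes of $Z_2$ strictly between $P$ and $z$. With the rest of $Z_2$ as $R_3$ we obtain a tripod, again a contradiction. ■

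**Theorem 4.6** *In a 5-connected nonplanar graph there is a frame for every pair of nonadjacent nodes.*

**Proof.** Suppose there is none for $a,b$, and take the paths of Lemma 4.4. Form a graph on $\{1,\dots,k\}$ by joining $i$ and $j$ if an edge or a component of $G-\bigcup P_l$ connects $P_i^\circ$ and $P_j^\circ$. This graph is connected because $G'$ is. If some $i$ had three neighbors, then $P_i^\circ$ together with the components adjacent to it would be adjacent to three of the other $k-1\ge4$ interiors, contrary to Lemma 4.2. So the graph is a path or a cycle.

After renumbering, $G$ is therefore the union of the graphs $G_{P_iP_{i+1}}$, with indices modulo $k$. A nonempty node set of $G_{P_iP_{i+1}}$ that avoids $P_i\cup P_{i+1}$ has the same neighbors there as in $G$, hence at least five. By Lemma 4.5 and (C), each $G_{P_iP_{i+1}}$ can be drawn in a disc bounded by $P_i\cup P_{i+1}$. Gluing the $k$ discs along the paths draws $G$ on the sphere, a contradiction. ■

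For the relaxations this has the following consequence.

**Theorem 4.7** *Let $G=(V,E)$ be 5-connected. If $G$ is planar, then $z_G(w)=\operatorname{mc}(w)$ for all $w\in\mathbb R^E$. If $G$ is not planar, then for every nonedge $ab$ there is $w\in\mathbb Z^E$ with $\|w\|_\infty\le12$ such that*

$$z^*(w)=\operatorname{mc}(w)\qquad\text{and}\qquad z_H(w)>\operatorname{mc}(w)+\tfrac1{128}\quad\text{for every support $H$ without the edge } ab .$$

*In particular, in the nonplanar case the complete graph is the only support that attains the full bound for all weights.*

**Proof.** A planar graph has no $K_5$ minor, so the first statement follows from [17, 2]. For the second, Theorem 4.6 provides a model of $J_0$ with $B_a=\{a\}$ and $B_b=\{b\}$, and Lemma 2.2 applies. ■

**Remark 4.8** *Toroidal grids are 6-connected and hence nonplanar, so the theorem covers the graphs of the max-cut experiments in [9]. Connectivity three would not suffice, as $K_{3,3}$ is nonplanar and has no $K_5$ minor. We leave open whether every nonedge is needed in 4-connected nonplanar graphs.*

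## 5 Extension to supports that depend on the weights

In Theorem 4.7 the weights depend on the omitted pair, whereas the heuristic of [9] selects pairs for the weights at hand. We now construct a single weight vector that needs quadratically many pairs. The idea is to add up the triangle inequalities for all pairs of leaves of a star. The sum involves the pairs only through the norm of one vector, and a chain of small cliques can compute this vector.

For $N\ge2$, the graph $J_N$ has nodes $o,a_1,\dots,a_N$ and $N$ further sets $\Gamma_l=\Gamma_l^+\cup\Gamma_l^-$ of $3+3$ nodes. With $\Gamma_0=\emptyset$, its edges are those of the cliques

$$Q_l=\{o,a_l\}\cup\Gamma_{l-1}\cup\Gamma_l,\qquad l=1,\dots,N .$$

Put $\kappa=10N$. For a configuration $p$ let $\tau_0=0$ and

$$y_l=p_{a_l}-p_o,\qquad \tau_l=\kappa\Big(\sum_{v\in\Gamma_l^+}p_v-\sum_{v\in\Gamma_l^-}p_v\Big),\qquad r_l=y_l-\tau_l+\tau_{l-1},$$

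$$\Phi_N(p)=N\sum_{l=1}^N\|y_l\|^2-(N+1)\|\tau_N\|^2-N^2(N+1)\sum_{l=1}^N\|r_l\|^2 .$$

**Lemma 5.1** *$\Phi_N$ is a valid form on $J_N$ with integer coefficients of total absolute value $O(N^6)$. For all $i<j$ there is a configuration $p$ with $\Phi_N(p)=1$ and squared distances $O(N)$ whose only obtuse triple is $\{o,a_i,a_j\}$.*

**Proof.** Every squared norm in $\Phi_N$ is supported on one clique $Q_l$, so the claim on the coefficients follows from (2). If $p$ is nonobtuse, the $y_l$ have pairwise nonnegative inner products. Hence

$$\sum_l\|y_l\|^2\le\Big\|\sum_ly_l\Big\|^2=\Big\|\tau_N+\sum_lr_l\Big\|^2\le\Big(1+\frac1N\Big)\|\tau_N\|^2+(1+N)N\sum_l\|r_l\|^2,$$

which says that $\Phi_N(p)\le0$.

Given $i<j$, put $p_o=0$ and let the $y_l$ be unit vectors that are pairwise orthogonal, except that $\langle y_i,y_j\rangle=-\frac12$. Call $o,a_1,\dots,a_N$ the *core*. Its squared distances are $1$ for the pairs $oa_l$, $3$ for $a_ia_j$, and $2$ otherwise. So its only obtuse triple is $\{o,a_i,a_j\}$. All core points have squared distance $\rho=(N+2)/4\ge1$ from

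$$m=y_i+y_j+\tfrac12\sum_{l\ne i,j}y_l .$$

For the other nodes $v$, choose unit vectors $g_v$ orthogonal to all $y_l$. Let the three vectors of each set $\Gamma_l^\pm$ sum to zero, and let vectors from different such sets be orthogonal. For the moment put $p_v=m+g_v$. These points have squared distance $2$ or $3$ from each other and $\rho+1\ge2$ from each core point. Therefore every triangle inequality that involves one of them has slack at least 1. All squared distances are at most $2N$, and all $\tau_l$ vanish.

Now shift one point of each $\Gamma_l^+$ by $(y_1+\dots+y_l)/\kappa$. A sum of distinct vectors $y_l$ has norm at most $\sqrt N$, so each difference of two points changes by a vector of norm at most $\sqrt N/\kappa$. Each squared distance thus changes by at most

$$2\sqrt2\,N/\kappa+N/\kappa^2<\tfrac13,$$

and no new obtuse triple arises. After the shift, $\tau_l=y_1+\dots+y_l$ and $r_l=0$ for all $l$. Since $\|\tau_N\|^2=N-1$, we get $\Phi_N(p)=N^2-(N+1)(N-1)=1$. ■

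**Lemma 5.2** *For $L\ge28$ and $N=\lfloor L/14\rfloor^3$, the toroidal grid of side $L$ contains a model of $J_N$.*

**Proof.** In the cube $\{1,\dots,14\}^3$, let $Y_i$ consist of the three axis-parallel lines through $(i,i,i)$ and all points $(j,t,i)$ with $i<t<j$. Points of the first kind have at least two coordinates equal to $i$. Points of the second kind have three distinct coordinates, the last being $i$. So the 14 sets $Y_i$ are disjoint.

Each $Y_i$ is connected, because $(j,t,i)$ is reached from $(j,i,i)$ by increasing the second coordinate. For $i<j$, the point $(j,j-1,i)\in Y_i$ is adjacent to $(j,j,i)\in Y_j$. If two translates of the cube lie face to face, their copies of $Y_i$ are adjacent.

The grid contains a cubic array of $N$ disjoint translates of the cube. Number them along a Hamiltonian path of the array. Give $o$ the color 1 and every $a_l$ the color 2. Color $\Gamma_l$ with $3,\dots,8$ for odd $l$ and with $9,\dots,14$ for even $l$. Then the nodes of each $Q_l$ have distinct colors.

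For a node $v$ of color $i$, let $B_v$ be the union of the copies of $Y_i$ in those cubes $l$ for which $v\in Q_l$. These indices $l$ form an interval, so $B_v$ is connected. The sets $B_v$ are disjoint, and any two that belong to $Q_l$ are adjacent in cube $l$. ■

**Theorem 5.3** *Let $G$ be either $J_N$ with $N\ge2$, or the toroidal grid of side $L\ge28$ with $N=\lfloor L/14\rfloor^3$. Let $n$ be its number of nodes. There are integer weights $w$ with $\|w\|_\infty=O(n^6)$ and $z^*(w)=\operatorname{mc}(w)$ such that every support $H$ with fewer than $\binom N2=\Omega(n^2)$ edges satisfies*

$$z_H(w)\ge\operatorname{mc}(w)+\Omega(n^{-8}).$$

**Proof.** In both cases $N=\Theta(n)$ and $G$ contains a model of $J_N$. Let $w$ be the lifted weights of $\Phi_N$. Lemmas 2.1 and 5.1 give $\|w\|_\infty=O(N^6)$ and $z^*(w)=\operatorname{mc}(w)=0$.

If $H$ has fewer than $\binom N2$ edges, then $B_{a_i}$ and $B_{a_j}$ are nonadjacent in $H$ for some $i<j$. The configuration of Lemma 5.1 for this pair is metric on $\bar H$, and it has $\Phi_N(p)=1$ and $\sigma=O(N^8)$. The last statement of Lemma 2.1 completes the proof. ■

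**Remark 5.4** *The order $n^2$ is best possible. The graph $J_N$ is chordal and has treewidth 13, so neither property guarantees that a sparse support attains the full bound. For grids the constant is very small, and Theorem 5.3, unlike Theorem 4.7, gives no information at the sizes tested in [9].*

## References

[1] F. Barahona. On cuts and matchings in planar graphs. *Math. Programming*, 60:53–68, 1993.

[2] F. Barahona and A. R. Mahjoub. On the cut polytope. *Math. Programming*, 36:157–173, 1986.

[3] B. Barak, M. Hardt, T. Holenstein, and D. Steurer. Subsampling mathematical relaxations and average-case complexity. In *Proc. 22nd ACM-SIAM Symposium on Discrete Algorithms*, 2011.

[4] W. Barrett, C. R. Johnson, and R. Loewy. The real positive definite completion problem: cycle completability. *Mem. Amer. Math. Soc.*, 122(584), 1996.

[5] M. Chudnovsky and I. M. J. McInnis. Characterizing and generalizing cycle completable graphs. arXiv:2304.09335, 2023.

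[6] R. Fabila-Monroy and D. R. Wood. Rooted $K_4$-minors. *Electron. J. Combin.*, 20(2), 2013. arXiv:1102.3760.

[7] R. Grone, C. R. Johnson, E. M. Sá, and H. Wolkowicz. Positive definite completions of partial Hermitian matrices. *Linear Algebra Appl.*, 58:109–124, 1984.

[8] O. Günlük, P. Jünger, J. Linderoth, A. Lodi, and J. Luedtke. Sparse cuts for the positive semidefinite cone. arXiv:2603.09864, 2026.

[9] C. Helmberg. A cutting plane algorithm for large scale semidefinite relaxations. ZIB-Report 01-26, Konrad-Zuse-Zentrum für Informationstechnik Berlin, Oct. 2001.

[10] C. R. Johnson and T. A. McKee. Structural conditions for cycle completable graphs. *Discrete Math.*, 159:155–160, 1996.

[11] K. Kawarabayashi, S. Norine, R. Thomas, and P. Wollan. $K_6$ minors in 6-connected graphs of bounded tree-width. *J. Combin. Theory Ser. B*, 136, 2019.

[12] K. Kawarabayashi, R. Thomas, and P. Wollan. A new proof of the flat wall theorem. *J. Combin. Theory Ser. B*, 129, 2018. arXiv:1207.6927.

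[13] H. Perfect. Applications of Menger's graph theorem. *J. Math. Anal. Appl.*, 22:96–111, 1968.

[14] N. Robertson and P. D. Seymour. Graph minors. IX. Disjoint crossed paths. *J. Combin. Theory Ser. B*, 49:40–77, 1990.

[15] N. Robertson, P. D. Seymour, and R. Thomas. Hadwiger's conjecture for $K_6$-free graphs. *Combinatorica*, 13:279–361, 1993.

[16] I. J. Schoenberg. Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.*, 44:522–536, 1938.

[17] P. D. Seymour. Matroids and multicommodity flows. *Europ. J. Combin.*, 2:257–290, 1981.
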